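# The Price of an Unknown Context in Weighted Composite Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two simple hypotheses, Kelbert and Kalimulina showed that one test minimises the context-weighted loss for all weights at once. We determine how far this extends to composite hypotheses. Let $R_n$ be the least factor by which a test that is not told the weight must exceed the minimax weighted loss on $n$ i.i.d. observations. Consider arbitrary dominated hypotheses and weights $\varphi_0e^{\gamma\cdot t}$, with $\gamma$ in a compact convex subset of $\mathbb R^d$. Under a moment condition and an overlap condition, we prove
$$R_n\le12\quad(d=1),\qquad R_n=O\big(n^{(d-1)/4}(\ln n)^{d+2}\big)\quad(d\ge2).$$
The exponent $(d-1)/4$ cannot be lowered. For a Gaussian detection problem with weights $e^{-\beta|x|^2+\gamma\cdot x}$, $0\le\beta<1/2$, we find the exact order of $R_n$, and its exponent tends to $(d-1)/4$ as $\beta\uparrow1/2$. Finally, for an infinite-dimensional class of weights with values in $\{1,2\}$, we show that ignorance of the weight can destroy the whole loss exponent.

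## 1. Introduction

Let $\mathcal P$ and $\mathcal Q$ be nonempty sets of probability laws on a Polish space $\mathcal X$, dominated by a $\sigma$-finite measure $\mu$. An i.i.d. sample $X_1^n$ is drawn from a member of $\mathcal P$ under $H_0$ and from a member of $\mathcal Q$ under $H_1$. A test is a measurable map $D:\mathcal X^n\to[0,1]$, the probability of choosing $H_1$. Following [1], a wrong decision costs $\varphi(x_1^n)=\prod_i\varphi(x_i)$, where $\varphi\ge0$ is a context weight. The total loss and its minimax value are
$$L_n(D;\varphi)=\sup_{P\in\mathcal P}\mathbb E_{P^{\otimes n}}[\varphi D]+\sup_{Q\in\mathcal Q}\mathbb E_{Q^{\otimes n}}[\varphi(1-D)],\qquad L_n^*(\varphi)=\inf_DL_n(D;\varphi).$$

For simple hypotheses, the exponent of $L_n^*(\varphi)$ is the weighted Chernoff information [1, Theorem 3.1]. The optimal test is the likelihood-ratio test, whatever the weight [1, Proposition 2.1]. The statistician therefore never needs to know the context.

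Open problem (d) of [1] asks, in part, for a weighted counterpart of the generalised likelihood-ratio test (GLRT). The weight cancels from the generalised likelihood ratio too. This raises a prior question: for composite hypotheses, can any test that ignores the weight remain optimal? For a class $\Phi$ of weights we define the *price of an unknown context* as
$$R_n=\inf_D\ \sup_{\varphi\in\Phi}\frac{L_n(D;\varphi)}{L_n^*(\varphi)}.\tag{1}$$
For simple hypotheses, $R_n=1$.

### 1.1. Main Result

The parametric examples of [1] use weights from an exponential family,
$$\varphi_\gamma(x)=\varphi_0(x)e^{\gamma\cdot t(x)},\qquad\gamma\in\Gamma\subset\mathbb R^d.\tag{2}$$
For fixed $d$, consider all hypotheses and all families (2) that satisfy the compactness, moment and overlap conditions of Assumption 2.1. We prove that, over these models,
$$\sup\ \limsup_{n\to\infty}\frac{\ln R_n}{\ln n}=\frac{d-1}{4}.\tag{3}$$
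The hypotheses need not be parametric or convex. For comparison, combining the optimal tests along a grid of weights gives only $R_n=O(n^d)$.

### 1.2. Contributions

Items (N1)–(N4) are new. Items (A1)–(A3) are borrowed.

- **(N1)** Under Assumption 2.1 with $d=1$, we have $R_n\le12$ for every $n$ (Theorem 3.1).
- **(N2)** Under Assumption 2.1 with $d\ge2$, we have $R_n=O(n^{(d-1)/4}(\ln n)^{d+2})$ (Theorem 3.4).
- **(N3)** Consider testing a Gaussian mean $\theta=0$ against $|\theta|=1$ in $\mathbb R^d$, $d\ge2$, with weights $e^{-\beta|x|^2+\gamma\cdot x}$, $|\gamma|\le1$, and fixed $\beta\in[0,1/2)$. Then
$$R_n\asymp\big(n^{(d-1)/2}/\ln n\big)^{(1+2\beta)/(3+2\beta)}.$$
A penalised GLRT attains this order, and the ordinary GLRT is polynomially worse (Theorem 4.1).
- **(N4)** For a simple null, a convex alternative and an infinite-dimensional class of bounded weights, every known weight allows exponentially small loss. Yet every sequence of tests has loss at least $1/2$, for all $n$, under some fixed weight (Theorem 4.4).
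- **(A1)** The weighted losses come from [1]. Comparing a test with an informed optimum by a ratio is the competitive minimax idea of Feder and Merhav [2].
- **(A2)** We use the Kraft–Le Cam duality for minimax tests [3, 4].
- **(A3)** Lemma 3.2 uses Minty's change of variables [5], much as Dudley approximates convex bodies [6]. Lemma 3.3 is the usual greedy covering argument. Theorem 4.4 uses the birthday argument familiar from uniformity testing.

### 1.3. Related Work

The first-order optimality of the GLRT was studied by Hoeffding [7] and by Zeitouni, Ziv and Merhav [8]. Its higher-order behaviour is analysed in [9, 10]. For composite error exponents and their relation to worst-case pairs, see [11, 12]. The criteria of [2, 13] ask one test to compete across parameter values or levels of difficulty.

In these works the loss function is known. In (1), the benchmark faces the same composite hypotheses as the test, and its only advantage is knowledge of the loss. Omnipredictors [14] also serve many losses at once, but with additive guarantees under one data distribution. We know of no earlier bounds on (1) for composite hypotheses.

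### 1.4. Structure of the Paper

Section 2 gives the assumptions and the basic properties of the minimax loss. Section 3 proves the upper bounds. Section 4 constructs the examples that give the lower bounds.

## 2. Problem Set-Up and Weighted Minimax Losses

### 2.1. Exponential Families of Weights

**Assumption 2.1.** The class $\Phi$ has the form (2), with $\varphi_0\ge0$ and $t:\mathcal X\to\mathbb R^d$ measurable. The set $\Gamma$ is compact and convex, and the following hold.

1. There is an open convex set $O\supset\Gamma$ such that $\sup_{P\in\mathcal P\cup\mathcal Q}\int\varphi_\gamma\,dP<\infty$ for every $\gamma\in O$.
2. Some $P\in\mathcal P$ and $Q\in\mathcal Q$, with densities $p$ and $q$, satisfy $\int\varphi_0\min\{p,q\}\,d\mu>0$.

We write $L_n(D;\gamma)$ and $L_n^*(\gamma)$ for the losses with weight $\varphi_\gamma$. With $n$ fixed, put
$$T=\sum_{i=1}^nt(x_i),\qquad\Lambda(\gamma)=\ln L_n^*(\gamma),\qquad h(\gamma,y)=\gamma\cdot y-\Lambda(\gamma).$$
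The normalised weight $w_\gamma=\varphi_0(x_1^n)e^{h(\gamma,T)}$ has minimax loss $1$.

### 2.2. Duality and Convexity

**Proposition 2.2 (Kraft–Le Cam duality).** *Let $\mathcal F$ and $\mathcal G$ be nonempty sets of nonnegative $\mu^{\otimes n}$-integrable functions. Then*
$$\min_D\Big\{\sup_{f\in\mathcal F}\int Df+\sup_{g\in\mathcal G}\int(1-D)g\Big\}=\sup_{f\in\operatorname{conv}\mathcal F,\ g\in\operatorname{conv}\mathcal G}\int\min\{f,g\}.$$

*Proof.* The tests form a weak-$*$ compact convex subset of $L^\infty(\mu^{\otimes n})$. Apply Sion's minimax theorem [4] and then minimise pointwise. ∎

In particular, each $\gamma\in O$ has an optimal test, which we denote by $D_\gamma$.

**Lemma 2.3.** *Under Assumption 2.1, the functions $\gamma\mapsto\ln L_n(D;\gamma)$ and $\Lambda$ are finite and convex on $O$. On each compact subset of $O$, the function $\Lambda$ is $Kn$-Lipschitz, with $K$ independent of $n$.*

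*Proof.* For the pair in Assumption 2.1 and every test $D$,
$$\Big(\int\varphi_\gamma\min\{p,q\}\,d\mu\Big)^n\le L_n(D;\gamma)\le2\Big(\sup_{P\in\mathcal P\cup\mathcal Q}\int\varphi_\gamma\,dP\Big)^n.\tag{4}$$
This proves finiteness. Log-convexity of $L_n(D;\cdot)$ follows from Hölder's inequality, because sums and suprema preserve log-convexity.

Let $\gamma=(1-\tau)u+\tau v$ and $w=(1-\tau)w_u+\tau w_v$. The test $\big((1-\tau)w_uD_u+\tau w_vD_v\big)/w$ has loss at most $1$ for the weight $w$. Since $w_u^{1-\tau}w_v^\tau\le w$, we get $\Lambda(\gamma)\le(1-\tau)\Lambda(u)+\tau\Lambda(v)$.

The two bracketed functions in (4) are positive, finite and log-convex, hence continuous. Thus $|\Lambda|\le Cn$ on compact subsets of $O$, and convexity gives the Lipschitz bound. ∎

## 3. Upper Bounds for Arbitrary Hypotheses

### 3.1. One-Parameter Weights

**Theorem 3.1.** *Under Assumption 2.1 with $d=1$, we have $R_n\le12$ for all $n$.*

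*Proof.* Let $\gamma_0$ be the left endpoint of $\Gamma$. Given $\gamma_j$, let $\gamma_{j+1}$ be the largest point of $\Gamma$ such that the chord of $\Lambda$ over $[\gamma_j,\gamma_{j+1}]$ exceeds $\Lambda$ by at most $1$. By uniform continuity, the process reaches the right endpoint $\gamma_k$ in finitely many steps. Write $l_j=\gamma_{j+1}-\gamma_j$, and let $y_j$ be the slope of the $j$th chord. Set $y_{-1}=-\infty$ and $y_k=\infty$.

For $j\le k-2$, the excess equals $1$ at some $\xi\in(\gamma_j,\gamma_{j+1})$. The slopes of $\Lambda$ over $[\xi,\gamma_{j+1}]$ and $[\gamma_j,\xi]$ are then at least $y_j+1/l_j$ and at most $y_j-1/l_j$, respectively. Convexity gives
$$l_j(y_{j+1}-y_j)\ge1,\qquad l_j(y_j-y_{j-1})\ge1.$$

Define $D=D_{\gamma_j}$ on $A_j=\{y_{j-1}\le T<y_j\}$. Note that $h(\gamma_{m+1},T)-h(\gamma_m,T)=l_m(T-y_m)$. Summing over $m$ between $i$ and $j$ shows that, on $A_j$ and for $i\ne j$,
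$$h(\gamma_j,T)-h(\gamma_i,T)\ge\begin{cases}|i-j|-1,&i<k,\\ \max\{0,k-j-2\},&i=k.\end{cases}$$
Consequently,
$$\frac{L_n(D;\gamma_i)}{L_n^*(\gamma_i)}\le\sum_j\sup_{A_j}e^{h(\gamma_i,T)-h(\gamma_j,T)}\le1+\frac2{1-e^{-1}}<4.2.$$
Between consecutive nodes, convexity of $\ln L_n(D;\cdot)$ and the choice of chords give a ratio of at most $4.2e<12$. ∎

### 3.2. Cells and Their Representatives

In higher dimensions, the difficult samples are those at which two different normalised weights are both nearly maximal. We first group such conflicts into $O(n^{(d-1)/2})$ cells, up to logarithms. We then show that the price is governed by the square root of the number of cells.

For a finite set $G\subset O$, define the deficit
$$\delta(\gamma,y)=\max_{\eta\in G}h(\eta,y)-h(\gamma,y)\ge0,\qquad\gamma\in G.$$

**Lemma 3.2 (Cells).** *Let $\Delta,K'\ge1$ and $\ell\ge1/n$, and let $B$ be an axis-parallel cube of side $\ell$. Let $\mathcal E$ be a Borel set of triples $(u,v,y)\in G\times G\times\mathbb R^d$ satisfying*
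$$u\in B,\qquad\ell\le|u-v|_\infty<2\ell,\qquad|y|_\infty\le K'n,\qquad\delta(u,y),\,\delta(v,y)\le\Delta.$$
*Then $\mathcal E$ has a partition into at most $C_{d,K'}(n\ell)^{(d-1)/2}\Delta^{2d+2}$ Borel cells such that any two triples $(u,v,y)$ and $(u',v',y')$ in one cell satisfy*
$$h(u',y)\ge h(u,y)-1,\qquad h(v',y)\ge h(v,y)-1.\tag{5}$$

*Proof.* Let $b$ be the centre of $B$, and put $\lambda=\sqrt{n/\ell}$ and $\varrho=\sqrt{n\ell}\ge1$. To each triple attach the segment
$$z(\tau)=\lambda\big((1-\tau)u+\tau v-b\big)+y/\lambda,\qquad\tfrac13\le\tau\le\tfrac23.$$
It lies in the box $|z|_\infty\le(K'+3)\varrho$. One of its coordinates varies by at least $\varrho/3$, so it meets a hyperplane $\{z_k=j\varrho/3\}$ with $j\in\mathbb Z$.

Only $O(1)$ such hyperplanes meet the box. Their parts inside the box can be covered by $O(\varrho^{d-1})$ closed sets of diameter at most $1$. Assign each triple to the first of these sets that its segment meets. Call the resulting classes *coarse cells*.

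Take two triples in one coarse cell, with meeting parameters $\tau$ and $\tau'$. Put $\xi=(1-\tau)u+\tau v$ and $\xi'=(1-\tau')u'+\tau'v'$. Then
$$4(\xi-\xi')\cdot(y-y')\le|\lambda(\xi-\xi')+(y-y')/\lambda|^2\le1.$$
The definition of $\delta$ gives the identity
$$\begin{aligned}(\xi-\xi')\cdot(y-y')={}&(1-\tau)[\delta(u,y')-\delta(u,y)]+\tau[\delta(v,y')-\delta(v,y)]\\&+(1-\tau')[\delta(u',y)-\delta(u',y')]+\tau'[\delta(v',y)-\delta(v',y')].\end{aligned}$$
All deficits are nonnegative, the subtracted ones are at most $\Delta$, and all coefficients are at least $1/3$. Hence
$$\delta(u',y),\ \delta(v',y)\le3(2\Delta+\tfrac14)\le7\Delta.$$

Let $\mathcal Y$ be the set of third coordinates in this coarse cell. As $\gamma$ ranges over its first and second coordinates, the functions $\delta(\gamma,\cdot)$ map $\mathcal Y$ into $[0,7\Delta]$. Their differences are affine in $y$, so they lie in an affine space of dimension at most $d+1$. By the volume bound for covering numbers, they split into at most $(1+28\Delta)^{d+1}$ groups of diameter at most $1$ in the supremum norm on $\mathcal Y$.

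Refine the coarse cell according to the group of $u$ and the group of $v$. The refined cells satisfy (5). ∎

**Lemma 3.3 (Representatives).** *Let $(\mathcal U_c)$ be a family of at most $H$ nonempty finite sets. There are elements $u^1,u^2,\dots$ and indices $i(c)\le H$ such that $u_c:=u^{i(c)}\in\mathcal U_c$ and, for all $u$ and all integers $i\ge1$,*
$$\#\{c:u\in\mathcal U_c,\ i(c)\ge i\}\le H/i,\qquad\#\{u_c:u\in\mathcal U_c\}\le2\sqrt H.\tag{6}$$

*Proof.* Choose $u^i$ to belong to the largest number $k_i$ of sets that contain no earlier choice. Let $i(c)$ be the step at which $\mathcal U_c$ is first hit. The $k_i$ are nonincreasing and sum to at most $H$, so $k_i\le H/i$. This proves the first bound.

For the second, take $i=\lceil\sqrt H\rceil$. Fewer than $\sqrt H$ representatives have a smaller index. The first bound leaves at most $\sqrt H$ others. ∎

### 3.3. Weights with Several Parameters

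**Theorem 3.4.** *Under Assumption 2.1 with $d\ge2$, there is a constant $C$, independent of $n$, such that*
$$R_n\le C\,n^{(d-1)/4}(\ln n)^{d+2},\qquad n\ge2.$$

*Proof.* By (4), each $R_n$ is finite, so we may assume that $n$ is large.

**Step 1: Discretisation and duality.** Choose $r>0$ such that the closed $2r$-neighbourhood of $\Gamma$ lies in $O$. Let $K$ be the constant of Lemma 2.3 for this neighbourhood. Let $G_1$ and $G$ be the points of $n^{-1}\mathbb Z^d$ within distance $r$ and $2r$ of $\Gamma$, respectively. Put $J=|G|=O(n^d)$.

Each $\gamma\in\Gamma$ lies in a grid cube whose vertices are in $G_1$. By Lemma 2.3, the ratio $L_n(D;\gamma)/L_n^*(\gamma)$ is at most $e^{K\sqrt d}$ times its maximum over these vertices. By Proposition 2.2, it is therefore enough to bound
$$Z=\int\min\{f,g\}\,d\mu^{\otimes n},\qquad f=\sum_{u\in G_1}a_uw_up_u,\qquad g=\sum_{v\in G_1}b_vw_vq_v.$$
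Here $a$ and $b$ are arbitrary probability vectors. Each $p_u$ is a finite mixture of product densities from $\mathcal P$, and each $q_v$ is such a mixture from $\mathcal Q$.

Let $M$ be the measure on $\mathcal X^n\times G_1\times G_1$ with density
$$\min\{f,g\}\cdot\frac{a_uw_up_u}{f}\cdot\frac{b_vw_vq_v}{g},$$
taken to be zero where $\min\{f,g\}=0$. Its total mass is $Z$. Write $U,V$ for its last two coordinates. Abbreviate $h(\eta,T)$ to $h(\eta)$, and put $s=h(V)-h(U)$.

The marginal densities of $(x_1^n,U)$ and $(x_1^n,V)$ are at most $a_uw_up_u$ and $b_vw_vq_v$. Since $D_\eta$ has loss $1$ for the weight $w_\eta$, every $\eta\in G$ satisfies
$$\int_{U=u}D_\eta e^{h(\eta)-h(u)}\,dM\le a_u,\qquad\int_{V=v}(1-D_\eta)e^{h(\eta)-h(v)}\,dM\le b_v.\tag{7}$$

**Step 2: Both weights are nearly maximal.** Taking $\eta=u$ and $\eta=v$ in (7) gives
$$\int D_U\,dM\le1,\qquad\int(1-D_V)\,dM\le1.$$
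In particular, $M(U=V)\le2$. Summing (7) over $u$, $v$ and $\eta$ gives
$$\int D_Ve^s\,dM\le J,\qquad\int(1-D_U)e^{-s}\,dM\le J,\qquad\int e^{\min\{\delta(U,T),\,\delta(V,T)\}}\,dM\le2J.$$
It follows that
$$M(s>\ln J)\le\int(1-D_V)\,dM+J^{-1}\int D_Ve^s\,dM\le2.$$
In the same way, $M(s<-\ln J)\le2$. By Markov's inequality, the event that both deficits exceed $\ln J$ also has mass at most $2$. Thus, outside a set of mass at most $8$,
$$U\ne V,\qquad\delta(U,T),\ \delta(V,T)\le\Delta:=2\ln J.\tag{8}$$

On this event, compare $U$ with the points $U\pm n^{-1}\lfloor rn\rfloor e_k\in G$, where $e_k$ is a coordinate vector. The Lipschitz bound gives $|T|_\infty\le Kn+2\Delta/r\le K'n$, with $K'$ independent of $n$.

**Step 3: The square-root bound.** Split (8) according to the scale $\ell=2^j/n$ with $\ell\le|U-V|_\infty<2\ell$. Split it further according to the half-open cube $B$ of the grid $\ell\mathbb Z^d$ that contains $U$. Let $M'$ be the restriction of $M$ to one piece. On this piece, $U$ and $V$ both lie in the open concentric cube $5B$. Put
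$$m_B=\sum_{\gamma\in G_1\cap5B}(a_\gamma+b_\gamma).$$

Lemma 3.2 partitions the corresponding triples $(U,V,T)$ into at most $H=C(n\ell)^{(d-1)/2}\Delta^{2d+2}$ cells. Let $\mathcal U_c$ and $\mathcal V_c$ be the sets of first and second coordinates in cell $c$. Apply Lemma 3.3 separately to the two families. This gives representatives $u_c$ and $v_c$. Let $i(c)$ be the index of $u_c$. In the integrals below, $c$ is the cell of $(U,V,T)$.

By (5), $h(u_c)\ge h(U)-1$ and $h(v_c)\ge h(V)-1$. For a fixed value of $U$, at most $2\sqrt H$ different representatives $u_c$ occur. Apply (7) to each of them, and argue likewise for $V$. We obtain
$$\int D_{u_c}\,dM'\le2e\sqrt H\,m_B,\qquad\int(1-D_{v_c})\,dM'\le2e\sqrt H\,m_B.\tag{9}$$

For $i=1,2,4,\dots$, let $A_i=\{i\le i(c)<2i\}$. On $A_i$, a fixed value of $U$ occurs in at most $H/i$ cells, by (6). It therefore occurs with at most $H/i$ representatives $v_c$. Also, at most $i$ representatives $u_c$ occur on $A_i$ in total.

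Now $h(v_c)-h(U)\ge s-1$ and $h(u_c)-h(V)\ge-s-1$. Hence (7) gives
$$\int_{A_i}D_{v_c}e^s\,dM'\le e\,\frac Hi\,m_B,\qquad\int_{A_i}(1-D_{u_c})e^{-s}\,dM'\le e\,i\,m_B.$$
By the Cauchy–Schwarz inequality,
$$\int_{A_i}\sqrt{D_{v_c}(1-D_{u_c})}\,dM'\le e\sqrt H\,m_B.\tag{10}$$

For $x,x'\in[0,1]$ we have $x+x'-1\le xx'\le\sqrt{xx'}$. Therefore
$$1\le D_{u_c}+(1-D_{v_c})+\sqrt{D_{v_c}(1-D_{u_c})}.$$
At most $1+\log_2H$ of the sets $A_i$ are nonempty. By (9) and (10), the mass of $M'$ is at most $e(5+\log_2H)\sqrt H\,m_B$.

**Step 4: Summation.** At each scale, $\sum_Bm_B\le2\cdot5^d$. The scales $\ell$ are dyadic and bounded above, and both $\Delta$ and $\log_2H$ are $O(\ln n)$. Since $d\ge2$, the sum over scales is geometric:
$$Z\le8+C(\ln n)^{d+2}\sum_\ell(n\ell)^{(d-1)/4}\le C'n^{(d-1)/4}(\ln n)^{d+2}.\qquad∎$$

**Remark 3.5.** Under Assumption 2.1, one sequence of tests thus satisfies $\ln L_n(D_n;\gamma)=\ln L_n^*(\gamma)+O(\ln n)$ uniformly on $\Gamma$. Every loss exponent attainable with $\gamma$ known is attainable with $\gamma$ unknown.

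## 4. Examples and Lower Bounds

### 4.1. Gaussian Models

Let $d\ge2$, fix $\beta\in[0,1/2)$, and consider
$$\mathcal P=\{\mathcal N(0,I_d)\},\qquad\mathcal Q=\{\mathcal N(\theta,I_d):|\theta|=1\},\qquad\varphi_\gamma(x)=e^{-\beta|x|^2+\gamma\cdot x},\quad|\gamma|\le1.$$
Assumption 2.1 holds with $O=\mathbb R^d$. For $\beta=0$, these are the exponential weights of [1, Section 4.2]. For $\beta>0$, they are constant multiples of the weights $e^{-\beta|x-x_0|^2}$ of [1, Section 4.1], now in $\mathbb R^d$ and with unknown centre $x_0$.

Let $Y$ be the sample mean, and put
$$\alpha=\tfrac12+\beta,\qquad N=n^{(d-1)/2},\qquad S=n(|Y|-\tfrac12).$$
The statistic $S$ is the generalised log-likelihood ratio. Let $D^{(s)}=\mathbf 1\{S>s\}$ be the GLRT with penalty $s$.

**Theorem 4.1 (Exact order of the price).** *In this model, as $n\to\infty$,*
$$R_n\asymp(N/\ln n)^{\alpha/(1+\alpha)},$$
*with constants depending only on $d$ and $\beta$. This order is attained by $D^{(s_n)}$, where*
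$$s_n=\frac{\alpha\ln N+\ln\ln n}{1+\alpha}.$$
*The ordinary GLRT satisfies $\sup_{|\gamma|\le1}L_n(D^{(0)};\gamma)/L_n^*(\gamma)\asymp N^\alpha$.*

*Proof.* **Step 1: Reduction to the sample mean.** The residuals $X_i-Y$ are independent of $Y$, and their law does not depend on $\theta$. The weight equals
$$e^{-\beta W}e^{n(-\beta|Y|^2+\gamma\cdot Y)},\qquad W=\sum_i|X_i-Y|^2.$$
Averaging a test over the residuals with weight $e^{-\beta W}$ preserves all its losses. We may therefore take $D=D(Y)$.

Put $z=\gamma/(2\alpha)$. Up to a positive factor that does not depend on $D$, the loss is
$$\mathcal L_z(D)=\int D\,d\nu_z+\sup_{|\theta|=1}\int(1-D)e^{S_\theta}\,d\nu_z,$$
where
$$\nu_z=\mathcal N\big(z,(2\alpha n)^{-1}I_d\big),\qquad S_\theta=n(\theta\cdot Y-\tfrac12).$$
Write $\mathcal L_z^*$ for its minimum over $D$. Every $z$ with $|z|\le1/2$ corresponds to an admissible $\gamma$.

**Step 2: Densities.** Let $\sigma$ be the uniform law on the unit sphere, and let $\omega_0$ be a unit vector. Since $1-\omega\cdot\omega_0=|\omega-\omega_0|^2/2$,
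$$\mathcal I(\kappa):=\int e^{-\kappa(1-\omega\cdot\omega_0)}\sigma(d\omega)\asymp(1+\kappa)^{-(d-1)/2},\qquad\kappa\ge0.$$
Moreover, $e^\kappa\mathcal I(\kappa)=\int\cosh(\kappa\,\omega\cdot\omega_0)\,\sigma(d\omega)$ is nondecreasing.

With $\rho=\frac12+x/n$, the densities of $S$ and $S_\theta$ under $\nu_z$ are
$$k_z(x)=c_{d,\beta}\,n^{d/2-1}\rho^{d-1}e^{-\alpha n(\rho-|z|)^2}\,\mathcal I(2\alpha n\rho|z|),\tag{11}$$
$$k_{z,\theta}(x)=\sqrt{\alpha/(\pi n)}\;e^{-\alpha n(\rho-\theta\cdot z)^2}.\tag{12}$$

**Step 3: Upper bound.** We claim that, for all $z$ and all $0\le s\le\ln N$,
$$\mathcal L_z(D^{(s)})\le C\Big[(Ne^{-s})^\alpha+\frac{e^s}{1+s}\Big]\mathcal L_z^*.\tag{13}$$

We first bound the type-I loss. The mixture $\int e^{S_\theta}\sigma(d\theta)=e^S\mathcal I(n|Y|)$ is nondecreasing in $|Y|$, and it is of order $1$ when $S=\ln N$. Replacing the supremum over $\theta$ by this average gives
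$$\mathcal L_z^*\ge c\,\nu_z(S>\ln N).$$
By (11), $k_z(x)e^{\alpha n\rho^2}$ is nondecreasing in $x$. Hence $k_z(x)\le Ce^{\alpha\tau}k_z(x+\tau)$ whenever $0\le x\le x+\tau\le2\ln N$. Take $\tau=\ln N-s$ and integrate over $s<x\le\ln N$. This gives
$$\nu_z(S>s)\le C(Ne^{-s})^\alpha\,\nu_z(S>\ln N).$$

For the type-II loss, fix $\theta$ and write $k=k_{z,\theta}$. The simple testing problem for this $\theta$ gives
$$\mathcal L_z^*\ge\int\min\{1,e^x\}k(x)\,dx.$$
Since $S_\theta\le S$, the type-II loss under $\theta$ is at most $\int_{-\infty}^se^xk(x)\,dx$. The range $x\le s/2$ contributes at most $e^{s/2}\mathcal L_z^*$. If $s\le2$, the whole integral is at most $e^2\mathcal L_z^*$.

Suppose that $s>2$, $x\in[s/2,s]$ and $0\le\tau\le s/2$. By (12),
$$k(x+\tau)k(x-\tau)=k(x)^2e^{-2\alpha\tau^2/n},$$
so $k(x+\tau)+k(x-\tau)\ge c\,k(x)$. Integrating in $\tau$ gives $c\,s\,k(x)\le\int_0^\infty k\le\mathcal L_z^*$. The range $[s/2,s]$ thus contributes at most $C(e^s/s)\mathcal L_z^*$. This proves (13).

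The choice of $s_n$ gives
$$(Ne^{-s_n})^\alpha=\frac{e^{s_n}}{\ln n}=(N/\ln n)^{\alpha/(1+\alpha)}.\tag{14}$$
Also $s_n\asymp\ln n$, and $s_n\le\ln N$ for large $n$. Taking $s=s_n$ and $s=0$ in (13) proves both upper bounds.

**Step 4: The optimal loss for two kinds of context.** Put $\varepsilon=1/\ln n$. We consider $|z|=\frac12-b$ with $b\in\{\frac12,\varepsilon\}$. Set
$$A_b=n^{-1/2}e^{-\alpha nb^2},\qquad N_{1/2}=N,\qquad N_\varepsilon=1.$$
For large $n$, (11) gives
$$\begin{aligned}k_z(x)&\le CN_bA_b\,e^{-(2\alpha b-2(d-1)/n)x}&&(x\ge0),\\k_z(x)&\ge cN_bA_b\,e^{-2\alpha bx}&&(0\le x\le\ln N+1).\end{aligned}\tag{15}$$
Since $\rho-\theta\cdot z\ge b+x/n$, the tangent to the square function at $b$ gives $(\rho-\theta\cdot z)^2\ge b^2+2bx/n$. By (12),
$$k_{z,\theta}(x)\le CA_be^{-2\alpha bx}\qquad\text{for all }x\in\mathbb R\text{ and all }\theta.$$

Use the test $D^{(\ln N)}$ when $b=\frac12$, and the test $D^{(0)}$ when $b=\varepsilon$. Integrating the last bound and the first line of (15), and using $\alpha<1$, yields
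$$\mathcal L_0^*\le CN^{1-\alpha}A_{1/2},\qquad\mathcal L_z^*\le CA_\varepsilon\ln n\quad\text{for }|z|=\tfrac12-\varepsilon.\tag{16}$$
By (15), $\mathcal L_0(D^{(0)})\ge cNA_{1/2}$. This proves the lower bound for the ordinary GLRT.

**Step 5: No test serves both kinds.** The contexts in Step 4 form a rotation-invariant set, and $\mathcal L_z$ is convex in $D$. Averaging a test over rotations therefore does not increase its worst ratio over this set. So we may take $D=D(S)$. Put
$$\pi_D=\int_{s_n}^{s_n+1}D(x)\,dx\in[0,1].$$
By (15) and (16),
$$\mathcal L_0(D)/\mathcal L_0^*\ge c\,\pi_D\,(Ne^{-s_n})^\alpha.$$

Now let $|z|=\frac12-\varepsilon$ and $\theta=z/|z|$. At $Y=\rho\omega$ we have $S_\theta=S-n\rho(1-\omega\cdot\theta)$. Under the measure $e^{S_\theta}\nu_z$, the density of $S$ is therefore $e^x$ times (11), with the argument of $\mathcal I$ increased by $n\rho$. On $[s_n,s_n+1]$ this changes $\mathcal I$ only by a bounded factor, and $\varepsilon x$ stays bounded. Hence (15) and (16) give
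$$\mathcal L_z(D)/\mathcal L_z^*\ge c\,(1-\pi_D)\,e^{s_n}/\ln n.$$
One of $\pi_D$ and $1-\pi_D$ is at least $1/2$. Together with (14), this proves the lower bound on $R_n$. ∎

**Corollary 4.2.** *Identity (3) holds for every $d\ge1$.*

*Proof.* For $d=1$, use $1\le R_n\le12$. For $d\ge2$, Theorem 3.4 gives the upper bound. In Theorem 4.1,
$$\frac{\ln R_n}{\ln n}\to\frac{d-1}{2}\cdot\frac{1+2\beta}{3+2\beta},$$
and this tends to $(d-1)/4$ as $\beta\uparrow1/2$. ∎

**Remark 4.3.** For $\beta=0$, the price is $(n^{(d-1)/2}/\ln n)^{1/3}$ up to constants. To leading order, the penalty $s_n$ is then one third of Schwarz's penalty $\frac{d-1}2\ln n$ [15]. This fraction tends to one half as $\beta\uparrow1/2$.

### 4.2. An Infinite-Dimensional Class of Weights

The next example shows that bounded weights and convex hypotheses cannot replace finite dimension in Remark 3.5.

Let $\mathcal X=[0,1]\cup\{*\}$. Let $\mathcal P$ consist of the uniform law on $[0,1]$. Let $\mathcal Q$ consist of the laws $\frac12\delta_*+\frac12F$, where $F$ is an absolutely continuous law on $[0,1]$. Take
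$$\Phi=\{1+\mathbf 1_A:\ A\subset[0,1]\text{ open},\ |A|\le1/32\}.$$

**Theorem 4.4.** *In this model, $L_n^*(\varphi)\le2\cdot2^{-n/2}$ for every $\varphi\in\Phi$ and every $n$. However, for every sequence of tests $(D_n)$ there is one $\varphi\in\Phi$ such that $L_n(D_n;\varphi)\ge1/2$ for all $n$.*

*Proof.* If $A$ is known, reject $H_0$ when $*$ appears or when more than $n/2$ observations lie in $A$. The type-I loss is at most $2^n\cdot2^n\cdot32^{-n/2}=2^{-n/2}$. The type-II loss is at most $2^{-n}\cdot2^{n/2}=2^{-n/2}$.

Now fix $(D_n)$ and put $I_n=\int_{[0,1]^n}(1-D_n)\,dx$. Since every weight is at least $1$, the type-I loss is at least $1-I_n$.

Divide $[0,1]$ into $32\cdot2^nn^2$ equal open intervals, ignoring their endpoints. Choose $n^2$ of them uniformly at random. Let $A_n$ be their union, and let $F_n$ be uniform on $A_n$.

Compare the average of $F_n^{\otimes n}$ with the uniform law on $[0,1]^n$. Under either law, the $n$ points lie in distinct intervals with probability at least $1/2$. Conditionally on that event, the two laws agree. Their total variation distance is therefore at most $1/2$, so some choice of $A_n$ satisfies
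$$\int(1-D_n)\,dF_n^{\otimes n}\ge I_n-\tfrac12.$$

Fix such a choice for each $n$, and let $A=\bigcup_{n\ge1}A_n$. This set is open and $|A|\le1/32$. Take $\varphi=1+\mathbf 1_A$. Under $\frac12\delta_*+\frac12F_n$, the event that $*$ is absent has probability $2^{-n}$, and on it the weight equals $2^n$. The type-II loss is thus at least $I_n-\frac12$. Adding the two losses completes the proof. ∎

## 5. Conclusions

The optimal test of [1] does not depend on the weight. For composite hypotheses and exponential families of weights satisfying Assumption 2.1, this property survives up to a factor of $12$ when there is one parameter. With $d\ge2$ parameters it can fail by a polynomial factor, whose worst possible degree is exactly $(d-1)/4$. For infinite-dimensional classes it can fail at the level of the loss exponent.

### Open Problems

- **(a) Logarithmic factors.** Can the logarithms in Theorem 3.4 be removed? Does a single model attain the supremum in (3)? Our examples only approach it.
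- **(b) Explicit tests.** The test of Theorem 3.4 is obtained by duality. An explicit rule with the same guarantee for arbitrary hypotheses would be useful.
- **(c) Larger classes.** Which infinite-dimensional classes of weights satisfy $\ln R_n=o(n)$?

## References

1. M. Kelbert and E. Yu. Kalimulina, Weighted Chernoff information and optimal loss exponent in context-sensitive hypothesis testing, *Entropy* 28(5) (2026), 536; arXiv:2603.08308.
2. M. Feder and N. Merhav, Universal composite hypothesis testing: a competitive minimax approach, *IEEE Trans. Inf. Theory* 48 (2002).
3. C. Kraft, Some conditions for consistency and uniform consistency of statistical procedures, *Univ. California Publ. Statist.* 2 (1955).
4. M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958).
5. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).
6. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974).
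7. W. Hoeffding, Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.* 36 (1965).
8. O. Zeitouni, J. Ziv and N. Merhav, When is the generalized likelihood ratio test optimal?, *IEEE Trans. Inf. Theory* 38 (1992).
9. P. Moulin and P. R. Johnstone, Strong large deviations for Rao test score and GLRT in exponential families, *Proc. IEEE ISIT* (2015).
10. K. V. Harsha, J. Ravi and T. Koch, On the second-order asymptotics of the Hoeffding test and other divergence tests, arXiv:2403.03537.
11. M. Mosonyi, Z. Szilágyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, *IEEE Trans. Inf. Theory* 68 (2022).
12. E. Vera-Sigüenza and A. R. Esposito, Finite sample bounds for composite hypothesis testing, arXiv:2608.28068.
13. M. Bell and Y. Kochman, On universality and training in binary hypothesis testing, arXiv:2004.01744.
14. P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder, Omnipredictors, *Proc. ITCS* (2022).
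15. G. Schwarz, Estimating the dimension of a model, *Ann. Statist.* 6 (1978).
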